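\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}

\newcommand{\En}{\mathbb E}
\newcommand{\reals}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\B}{\mathcal B}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[1]{\left\langle #1\right\rangle}

\title{Which rates can minimum norm interpolation attain?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that every rate $n^{-\nu}$, $0<\nu<1$, that some estimator attains on a bounded class of regression functions under Gaussian noise is also attained by minimum norm interpolation. The class is arbitrary. The norm is defined on continuous functions and depends neither on the data nor on the sample size. For binary labels, every symmetric learning rule agrees, up to an exponentially small error, with minimum norm interpolation in a fixed norm.
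\end{abstract}

\section{Introduction}

This paper shows that the rule ``fit the data exactly, with the smallest possible norm'' can learn any bounded class of functions at its optimal nonparametric rate. The class need not be smooth or convex, and the rule has no parameter that must be adjusted as the sample grows.

\citet{brt} asked whether interpolation of noisy data is compatible with statistical optimality. They answered the question for H\"older classes, using a Nadaraya--Watson estimator with a singular kernel and a bandwidth matched to the sample size, and left open what happens for other interpolating rules. The rule that has since become the standard model of overparametrized learning is
\begin{align}\label{eq:mni}
f_n\in\arg\min\big\{\norm{h}_\B:\ h\in\B,\ h(X_i)=Y_i,\ i=1,\ldots,n\big\},
\end{align}
where $\B$ is a normed space of functions chosen in advance. Here $(X_1,Y_1),\ldots,(X_n,Y_n)$ are independent copies of a pair $(X,Y)$, and the goal is to estimate $f(x)=\En[Y|X=x]$.

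In this language, the general form of the question is whether some class $\F$ of regression functions forces \eqref{eq:mni} to be suboptimal, whatever the norm. There are two reasons to suspect so. The first is convexity. A ball that contains $\F$ contains its convex hull, which can be much harder to learn than $\F$. Optimal procedures for general classes usually avoid this difficulty by testing, model selection or aggregation. The second reason is that the norm is chosen before $n$ is known, whereas the right amount of smoothing depends on $n$. One can always make a good estimator interpolate by adding narrow spikes, but this gives no norm that the result minimizes.

We show that both obstacles can be overcome. If $\F$ is uniformly bounded and has minimax risk $O(n^{-\nu})$, $0<\nu<1$, then there is a space $\B$ of continuous functions for which \eqref{eq:mni} satisfies
$$\sup_{f\in\F}\En\norm{f_n-f}^2_{L_2(P_X)}\le Cn^{-\nu}.$$
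One norm can serve countably many classes at once. The result follows from an oracle inequality over an arbitrary dictionary, with no incoherence or restricted eigenvalue condition. Its main ingredient is a convex penalty that performs as well as model selection.

\paragraph{Prior work}
Consistency of an interpolating kernel smoother goes back to \citet{dgk}. The rates of \citet{brt} were extended to all H\"older exponents, with adaptation, by \citet{cst}.

For the rule \eqref{eq:mni} in fixed dimension, the classical norms fail. See \citet{rz} for the Laplace kernel, and \citet{buchholz} and \citet{ksnm} for Sobolev spaces. The positive result closest to ours is that of \citet{haas}. They obtain Sobolev rates, up to logarithms, with a sequence of Hilbert norms tuned to $n$ and to the smoothness. Like them, we represent the interpolant as a regular part plus spikes. In high-dimensional linear models, minimum norm interpolation is analyzed by \citet{bllt} for the Euclidean norm, and by \citet{kzss}, \citet{kb} and \citet{bs} for more general norms. We know of no earlier result that covers arbitrary function classes.

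Our benchmark is the index of resolvability of \citet{bc}. For the link between entropy and minimax risk, see \citet{yb} and \citet{rst}. We also borrow three ideas from convex regularization: atomic norms \citep{crpw}, the control of risk by the distance from the noise to a subdifferential \citep{oh}, and the use of a norm of the residuals as the loss \citep{bcw}. \citet{zwj} show that coordinate-separable penalties can have local optima with slow rates when the dictionary is correlated. Our penalty is not separable.

\section{Main Results}

Let $\X$ be a compact metric space with a nonatomic Borel probability measure $\mu$, for instance $[0,1]^d$ with Lebesgue measure. For functions on $\X$, $\norm{\cdot}_2$ denotes the norm of $L_2(\mu)$.

\begin{definition}
A norm $\norm{\cdot}_\B$ on a linear subspace $\B\subseteq C(\X)$ is \emph{admissible} if $\norm{h}_\infty\le2\norm{h}_\B$ for all $h\in\B$.
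\end{definition}

In particular, an interpolant cannot be obtained by changing a function on a null set.

\begin{definition}
Let $\F$ be a class of Borel functions $\X\to[-1,1]$. The rate $n^{-\nu}$ is \emph{attainable} on $\F$ if there are estimators $T_n$ and a constant $A$ such that $\sup_{f\in\F}\En\norm{T_n-f}_2^2\le An^{-\nu}$ for all $n$, when $X\sim\mu$ and $Y-f(X)$ is standard Gaussian and independent of $X$.
\end{definition}

Fix positive constants $\sigma_0,\sigma_1,p_{\min},p_{\max}$. Our upper bounds use two assumptions.
\begin{itemize}
\item[(A1)] We have $|f|\le1$. Conditionally on $X$, the noise $\xi=Y-f(X)$ is symmetric, with $P(|\xi|\ge\sigma_0\,|\,X)\ge1/2$ and $\En[e^{|\xi|/\sigma_1}\,|\,X]\le2$.
\item[(A2)] The law $P_X$ of $X$ has a density $p$ with respect to $\mu$, and $p_{\min}\le p\le p_{\max}$.
\end{itemize}
The norms below may depend on $\mu$ and on these four constants. They do not depend on $n$, on $p$, or on the law of the noise, which may vary with $X$.

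\begin{theorem}\label{thm:rates}
Let $\F_1,\F_2,\ldots$ be classes of Borel functions $\X\to[-1,1]$. Assume that the rate $n^{-\nu_i}$ is attainable on $\F_i$, where $\nu_i<1$ and $\inf_i\nu_i>0$. Then there is an admissible norm with the following property. Under (A1) and (A2), problem \eqref{eq:mni} almost surely has a solution, and if $f\in\F_i$, every measurable choice of solution satisfies
$$\En\norm{f_n-f}^2_{L_2(P_X)}\le C_i\,n^{-\nu_i}\qquad\text{for all }n\ge1.$$
The constant $C_i$ depends neither on $n$ nor on the distribution of $(X,Y)$.
\end{theorem}

The theorem applies to H\"older classes of any order. It applies equally to bounded classes of piecewise smooth functions, to multi-index models, and to the nonconvex classes of compositions used in the theory of deep networks \citep{sh}. No logarithmic factor is lost. We deduce it from the following oracle inequality.

\begin{theorem}\label{thm:oracle}
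Let $u_1,u_2,\ldots\in C(\X)$ satisfy $\norm{u_m}_\infty\le1$, let $\eta\in(0,1)$, and set
$$R_n(f)=\min_{m\ge1}\Big\{\norm{u_m-f}_2^2+\frac{\log(mn)}{n}\Big\}.$$
There is an admissible norm with the following property. Under (A1) and (A2), problem \eqref{eq:mni} almost surely has a solution. If $n\ge2$ and $R_n(f)\le n^{-\eta}$, then every interpolating estimator $f_n$ whose norm is within $1/n$ of the minimum satisfies
$$\En\norm{f_n-f}^2_{L_2(P_X)}\le C\,R_n(f),$$
where $C$ depends only on $\eta,\sigma_0,\sigma_1,p_{\min},p_{\max}$.
\end{theorem}

Binary labels $Y\in\{-1,1\}$ do not in general satisfy (A1). For them a simpler argument gives a stronger conclusion. A \emph{learning rule} is a sequence of measurable maps $T_n$ from $(\X\times\{-1,1\})^n$ to $\{g\in L_2(\mu):|g|\le1\}$. It is \emph{symmetric} if $T_n$ ignores the order of the sample and changes sign when all labels do.

\begin{theorem}\label{thm:binary}
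For every symmetric learning rule and every $\delta\in(0,1/2)$ there is a norm on $\B=C(\X)$, with $(1-\delta)\norm{h}_\infty\le\norm{h}_\B\le\norm{h}_\infty$, that has the following property. If $Y\in\{-1,1\}$ and (A2) holds, then for every $n$, with probability at least $1-3e^{-n}$, problem \eqref{eq:mni} has a unique solution and
$$\norm{f_n-T_n}_2\le e^{-n}.$$
\end{theorem}

To see what this gives, take any family of such distributions that is invariant under $Y\mapsto-Y$. Set $f_n=0$ when \eqref{eq:mni} has no unique solution, so that always $\norm{f_n}_\infty\le2$. Averaging a rule over permutations and the sign change makes it symmetric and does not increase its maximal squared risk. Hence a fixed norm attains the minimax risk up to an additive $O(e^{-n})$.

The same applies to classification. Let $T_n$ be such an average of a $\{-1,1\}$-valued classifier, and let $b^*$ be the Bayes classifier. Pointwise, $\mathbf I\{b^*f_n\le0\}\le(1-b^*T_n)+|f_n-T_n|$. So, for a suitable norm, the excess risk of $\operatorname{sign}(f_n)$ is at most twice the minimax excess risk plus $O(e^{-n})$, whatever margin condition defines the family.

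\section{A Geometric Picture}

We describe the idea behind Theorem~\ref{thm:oracle} in a Euclidean model. This section is not used in the proofs.

Suppose that we observe $y=u_m+z$, where $z$ is a standard Gaussian vector. Let $\varphi$ be the support function of a symmetric convex body $\mathcal K$, and let $u_m+v$ minimize $\frac12\norm{y-g}^2+\varphi(g)$ over $g$. Take any point $z'$ of the cap
$$\{z'\in\mathcal K:\ \inner{z',u_m}\ge\varphi(u_m)-1\}.$$
Comparing the minimizer with $u_m$ gives $\frac12\norm{v}^2\le\inner{z-z',v}+1$. If the cap has Gaussian measure $e^{-\Delta}$, with $\Delta\ge1$, then a typical $z$ lies within $O(\sqrt\Delta)$ of it, by concentration of measure. Thus $\norm{v}^2=O(\Delta)$.

It is therefore enough to find a body whose cap in each direction $u_m$ has measure at least $m^{-O(1)}$. Such a body is obtained by cutting off light caps until none is left, which removes little mass in total. The construction resembles that of the floating body in convex geometry, and that of a subgraph of large minimum degree in graph theory.

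With random design, $z$ is replaced by an empirical process, and the penalty depends on the sample size. We build one penalty for each dyadic sample size $N$ and take a supremum over $N$. The cost of the spikes is arranged so that, for a good interpolant of $n$ noisy points, the supremum is attained at some $N$ of order $n$.

\section{Proofs}

Until Section~\ref{sec:rates}, $c$ and $C$ denote positive constants that depend only on $\eta,\sigma_0,\sigma_1,p_{\min},p_{\max}$, and ``$n$ large'' means larger than such a constant. For finite sequences, $\norm{\cdot}_q$ is the $\ell_q$ norm.

We use Talagrand's inequality in the following two-sided form, a consequence of Theorems 1.1 and 1.2 of \citet{kr}. Let $W_1,\ldots,W_n$ be i.i.d., and let $\mathcal G$ be a countable class of functions with $\En g(W_1)=0$, $\En g(W_1)^2\le s^2$ and $|g|\le U$. Put $S=\sup_{g\in\mathcal G}n^{-1/2}\sum_ig(W_i)$. Then, with probability at least $1-2e^{-x}$,
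\begin{align}\label{eq:tal}
|S-\En S|\le\tfrac12\En S+C\big(s\sqrt x+Ux/\sqrt n\big),
\end{align}
where $C$ is absolute. Since $C(\X)$ is separable, countability is no restriction below. We also use the standard symmetrization and contraction inequalities \citep{lt}.

\emph{Spikes.} The space $(\X,\mu)$ is isomorphic to $[0,1]$ modulo null sets. So there are nested Borel partitions $\{A_{l,j}:j\le2^{l+1}\}$, $l\ge1$, into cells of equal measure, which generate the Borel $\sigma$-field modulo null sets. Choose compact sets $Q_{l,j}\subseteq A_{l,j}$ with $\sum_j\mu(Q_{l,j})\ge1-2^{-l}$. Choose continuous functions $\psi_{l,j}:\X\to[0,1]$, equal to $1$ on $Q_{l,j}$, whose supports have measure at most $2^{-l}$ and are disjoint for each fixed $l$. We call $l$ the level of the spike $\psi_{l,j}$.

\emph{The loss.} Set $\gamma=\eta/2<1/2$ and $q=2/\gamma$. Define an even convex function $\rho$ by
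$$\rho(0)=\rho'(0)=0,\qquad\rho''(z)=\min\{|z|^{q-2},z^{-2}\}.$$
Then $|\rho'|\le2$, $\rho''\le1$, $|z\rho''(z)|\le1$, and
\begin{align}\label{eq:rho}
\rho(z)\le\min\{|z|^q,2|z|\},\qquad t\rho(z)\le\rho(tz)\le t^q\rho(z)\quad\text{for }t\ge1.
\end{align}

\subsection{Constructing the Penalty}

For $N\ge2$, let $X_1',\ldots,X_N'$ be i.i.d.\ with law $\mu$, let $\epsilon_1,\ldots,\epsilon_N$ be independent random signs, and set
$$Z(g)=N^{-1/2}\sum_{i=1}^N\epsilon_ig(X_i').$$
These auxiliary variables are unrelated to the data.

\begin{lemma}\label{lem:penalty}
There is a deterministic seminorm $\varphi_N$ on $C(\X)$ such that
\begin{align}\label{eq:phi}
\varphi_N(g)\le\sqrt N\norm{g}_\infty,\qquad\varphi_N(u_m)\le4\sqrt{\log(em)},\qquad\varphi_N(\psi_{l,j})\le4\sqrt l,
\end{align}
and such that, for each $m$, with probability at least $(mN)^{-5}$,
\begin{align}\label{eq:cap}
Z(v)\le\varphi_N(u_m+v)-\varphi_N(u_m)+N^{-1/2}\qquad\text{for all }v\in C(\X).
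\end{align}
\end{lemma}

\begin{proof}
Let $\Omega_0$ be the event that $|Z(u_m)|\le4\sqrt{\log(em)}$ and $|Z(\psi_{l,j})|\le4\sqrt l$ for all $m,l,j$. By Hoeffding's inequality and a union bound, $P(\Omega_0)\ge3/4$. Introduce the bins and thresholds
$$I_{m,k}=\big\{k\le\sqrt N|Z(u_m)|<k+1\big\},\quad0\le k\le N,\qquad\omega_m=\frac1{4(N+1)m^2}.$$
List the bins in a sequence in which each occurs infinitely often. If the $t$-th bin is $I_{m,k}$ and $P(\Omega_{t-1}\cap I_{m,k})<\omega_m$, put $\Omega_t=\Omega_{t-1}\setminus I_{m,k}$. Otherwise put $\Omega_t=\Omega_{t-1}$. Let $\Omega=\bigcap_t\Omega_t$.

Only the first removal of a bin has any effect. The total mass removed is therefore at most $\sum_m(N+1)\omega_m<1/2$, and $\Omega$ is nonempty. A bin $I_{m,k}$ that meets $\Omega$ was never removed, so $P(\Omega\cap I_{m,k})\ge\omega_m$. All these events are invariant under $\epsilon\mapsto-\epsilon$.

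Define $\varphi_N(g)=\sup_\Omega|Z(g)|$. This seminorm satisfies \eqref{eq:phi}. Fix $m$, and let $k$ be the largest index for which $I_{m,k}$ meets $\Omega$. The event $\Omega\cap I_{m,k}\cap\{Z(u_m)\ge0\}$ has probability at least $\omega_m/2\ge(mN)^{-5}$. On this event $Z(u_m+v)\le\varphi_N(u_m+v)$ for all $v$, and $Z(u_m)\ge\varphi_N(u_m)-N^{-1/2}$. Subtracting gives \eqref{eq:cap}.
\end{proof}

\subsection{Bounding the Empirical Process}

Inequality \eqref{eq:cap} holds only on a rare event. We now turn it into a statement about typical samples. Fix $m$ and $N$, write $u=u_m$ and $\Delta=\log(mN)$, and define
\begin{align}\label{eq:D}
\Lambda(v)=\sqrt\Delta\norm{v}_2+\frac{\Delta(1+\norm{v}_\infty)}{\sqrt N},\qquad
D(v)=\varphi_N(u+v)-\varphi_N(u)+C_0\Lambda(v).
\end{align}

\begin{lemma}\label{lem:amplify}
For a sufficiently large absolute constant $C_0$, we have $D(v)\ge\Lambda(v)$ for all $v\in C(\X)$. Moreover, for every $t\ge D(0)$, the set $V_t=\{v\in C(\X):D(v)\le t\}$ satisfies
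$$\En\sup_{v\in V_t}|Z(v)|\le Ct.$$
\end{lemma}

\begin{proof}
We apply \eqref{eq:tal} with $x=7\Delta$. Since $2e^{-x}<(mN)^{-5}$, the event in \eqref{eq:tal} intersects the event in \eqref{eq:cap}. Note also that $N^{-1/2}\le2\Lambda(v)$.

First fix a single $v$. Then \eqref{eq:tal} gives $|Z(v)|\le C\Lambda(v)$ with $C$ absolute. At an outcome in both events,
$$\varphi_N(u+v)-\varphi_N(u)\ge-(C+2)\Lambda(v).$$
The first claim follows with $C_0=C+3$.

Consequently, every $v\in V_t$ has $\norm{v}_2\le t/\sqrt\Delta$ and $\norm{v}_\infty\le t\sqrt N/\Delta$. Let $S=\sup_{v\in V_t}Z(v)$, which is nonnegative because $0\in V_t$. On the event in \eqref{eq:tal}, $S\ge\frac12\En S-Ct$. On the event in \eqref{eq:cap}, $S\le t$. Hence $\En S\le Ct$. By symmetry, $\En\sup_{V_t}|Z|\le2\En S$.
\end{proof}

For a bounded function $h$ and $\tau>0$, let
$$L_\tau(h)=\En\rho\Big(\frac{Y-h(X)}\tau\Big),\qquad\widehat L_\tau(h)=\frac1n\sum_{i=1}^n\rho\Big(\frac{Y_i-h(X_i)}\tau\Big).$$

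\begin{lemma}\label{lem:process}
Fix $K\ge1$ and $0<\tau_-\le\tau_+$, and allow constants in this lemma to depend on them. Let $n$ be large and $n/K\le N\le Kn$. With probability at least $1-Cn^{-6}$,
$$\big|\widehat L_\tau(u+v)-\widehat L_\tau(u)-L_\tau(u+v)+L_\tau(u)\big|\le C_1\frac{D(v)}{\sqrt N}$$
for all $\tau\in[\tau_-,\tau_+]$ and all $v\in C(\X)$ with $\norm{v}_\infty\le n$, where $C_1$ is a constant.
\end{lemma}

\begin{proof}
Denote the expression inside the absolute value by $G_\tau(v)$. Fix $\tau$ and $t\ge D(0)$. Let $\mathcal R(k,Q)$ be the expectation of $\sup_{v\in V_t}|\sum_{i\le k}\epsilon_iv(W_i)|$ when the $W_i$ are i.i.d.\ with law $Q$.

Draw $k=\lceil2p_{\max}n\rceil$ points from $\mu$, and keep each point $x$ with probability $p(x)/p_{\max}$. The retained points have law $P_X$, and with probability at least $1/2$ there are at least $n$ of them. Deleting points does not increase a Rademacher average. Therefore, by Lemma~\ref{lem:amplify},
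$$\mathcal R(n,P_X)\le2\mathcal R(k,\mu)\le2\lceil k/N\rceil\,\mathcal R(N,\mu)\le Ct\sqrt n.$$
The loss is $(2/\tau_-)$-Lipschitz, so symmetrization and contraction give $\En\sup_{V_t}|G_\tau|\le Ct/\sqrt n$. For $v\in V_t$, the loss differences have variance at most $Ct^2/\Delta$ and are bounded by $Ct\sqrt N/\Delta$. Apply \eqref{eq:tal} to the centered differences and their negatives, with $x=8\log n\le C\Delta$. We obtain $\sup_{V_t}|G_\tau|\le Ct/\sqrt N$ with probability at least $1-2n^{-8}$.

If $\norm{v}_\infty\le n$, then $D(0)/C_0\le D(v)\le Cn^2D(0)$. It thus suffices to consider $O(\log n)$ values $t=2^jD(0)$. Take a union bound over these values and over a grid of $\tau$ with mesh $1/n$. Since $z\mapsto z\rho'(z)$ is $3$-Lipschitz, $|\partial_\tau G_\tau(v)|\le C\norm{v}_\infty$. Passing from the grid to an arbitrary $\tau$ costs at most $C\norm{v}_\infty/n\le CD(v)/\sqrt N$.
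\end{proof}

\subsection{Constructing the Norm}

On finite real sequences, consider the Luxemburg norm
$$\tau_N(x)=\inf\Big\{\tau>0:\ \sum_i\rho(x_i/\tau)\le N\Big\}.$$
It is nondecreasing in each $|x_i|$ and is unchanged by permuting entries or adding zeros. For $x\ne0$ the constraint holds with equality at $\tau=\tau_N(x)$. By \eqref{eq:rho},
\begin{align}\label{eq:tau}
\tau_N(x)\le\min\big\{N^{-1/q}\norm{x}_q,\ 2N^{-1}\norm{x}_1\big\}.
\end{align}
For coefficients $\theta=(\theta_m)$ and $a=(a_{l,j})$, write $a_l=(a_{l,j})_j$ and set
$$g_\theta=\sum_m\theta_mu_m,\qquad s_a=\sum_{l,j}a_{l,j}\psi_{l,j},\qquad
S_N(a)=\sum_{l\ge1}\max\Big\{N^\gamma\tau_N(a_l),\ \norm{a_l}_\infty,\ \frac{\norm{a_l}_1}l\Big\}.$$
Let $b,\lambda>0$ be constants, chosen below. Let $N$ range over the powers of two with $N\ge2$ and $N^\gamma\ge b$, and define
\begin{align*}
J_N(\theta,a)&=S_N(a)+\big[\norm{g_\theta}_\infty-bN^{-\gamma}S_N(a)\big]_++\lambda N^{\gamma-1/2}\varphi_N(g_\theta),\\
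J(\theta,a)&=\max\Big\{\sum_m|\theta_m|\log^\gamma(em),\ \sup_NJ_N(\theta,a)\Big\}.
\end{align*}
The first two terms of $J_N$ add up to $\max\{S_N,(1-bN^{-\gamma})S_N+\norm{g_\theta}_\infty\}$. Hence $J_N$ is a seminorm, and it is nondecreasing in $S_N$. When $J$ is finite, the series $g_\theta$ and $s_a$ converge uniformly, and both sums are bounded by $J$. Thus
\begin{align}\label{eq:norm}
\norm{h}_\B=\inf\{J(\theta,a):\ h=g_\theta+s_a\}
\end{align}
is an admissible norm on the space $\B$ of functions for which it is finite.

\begin{lemma}\label{lem:exist}
Almost surely, \eqref{eq:mni} has a solution, and its norm is at most $2\sum_i|Y_i|$.
\end{lemma}

\begin{proof}
The probability that $X_1,\ldots,X_n$ fail to lie in $n$ distinct sets $Q_{l,j}$ of level $l$ is at most $(n+n^2)p_{\max}2^{-l}$. By the Borel--Cantelli lemma, there is almost surely an $l_0\ge n$ such that they do so at every level $l\ge l_0$. Any vector $x\in\reals^n$ is then interpolated by $n$ spikes of level $l_0$. Since $\norm{x}_1/l_0\le\norm{x}_\infty$, their coefficients satisfy
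\begin{align}\label{eq:spikecost}
S_N(a)=\max\{N^\gamma\tau_N(x),\norm{x}_\infty\}.
\end{align}
With $x=(Y_i)$ and $\theta=0$, \eqref{eq:tau} gives the stated bound.

Now take any interpolating pair $(\theta,a)$. For $l\ge l_0$, let $x_l\in\reals^n$ list the coefficients of the level-$l$ spikes at $X_1,\ldots,X_n$. Replace all spikes of levels $l\ge l_0$ by the $n$ spikes of level $l_0$ with coefficients $\sum_{l\ge l_0}x_l$. The values at the sample do not change. By \eqref{eq:spikecost} and the triangle inequality, no $S_N$ increases.

We may therefore restrict $a$ to a finite-dimensional space. Since $\log^\gamma(em)\to\infty$, sets on which $J$ is bounded are then relatively compact in $\ell_1$. In this topology $J$ is lower semicontinuous and the interpolation constraints are closed. So the minimum is attained.
\end{proof}

The next lemma shows how the norm detects the sample size. Fix $m$ with $\log m\le n^{1-\eta}$, and let $u=u_m$ and $r_i=Y_i-u(X_i)$. Let $(\theta^\circ,a^\circ)$ represent the interpolant made of $u$ and the $n$ spikes of level $l_0$ with coefficients $r=(r_i)$.

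\begin{lemma}\label{lem:scale}
There are constants $K,\tau_-,\tau_+$, not depending on $b$ or $\lambda$, such that the following holds if $b=1/\tau_-$ and $n$ is large (depending also on $\lambda$). With probability at least $1-Cn^{-6}$, there is a power of two $N\in[n/K,Kn]$ for which $\tau^\circ=\tau_N(r)$ lies in $[\tau_-,\tau_+]$ and
$$J(\theta^\circ,a^\circ)=N^\gamma\tau^\circ+\lambda N^{\gamma-1/2}\varphi_N(u)\le\tfrac32N^\gamma\tau^\circ.$$
\end{lemma}

\begin{proof}
We have $|r_i|\le|\xi_i|+2$, and symmetry of the noise gives $P(|r_i|\ge\sigma_0)\ge1/4$. So, with probability at least $1-Cn^{-6}$, we have $\norm{r}_q^q\le Cn$, and at least $n/8$ of the $|r_i|$ are at least $\sigma_0$. The first statement follows from Markov's inequality for the twelfth central moment of the sum, and the second from Hoeffding's inequality. On this event, by \eqref{eq:tau},
\begin{align}\label{eq:twosided}
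\frac{\sigma_0}{\rho^{-1}(8N/n)}\le\tau_N(r)\le C\min\{(n/N)^{\gamma/2},\,n/N\}.
\end{align}
In particular, $N^\gamma\tau_N(r)\ge c_1n^\gamma$ for the power of two in $[n,2n)$, where $c_1$ is a constant. Choose $K\ge2$ so large that the upper bound gives $N^\gamma\tau_N(r)\le c_1n^\gamma/2$ for all $N\notin[n/K,Kn]$. For $N$ in this interval, \eqref{eq:twosided} provides $\tau_-$ and $\tau_+$.

By \eqref{eq:phi}, $N^{\gamma-1/2}\varphi_N(u)\le4\log^\gamma(em)$ for every $N$. Together with \eqref{eq:spikecost}, this yields
$$0\le J_N(\theta^\circ,a^\circ)-N^\gamma\tau_N(r)\le\norm{r}_\infty+1+4\lambda\log^\gamma(em).$$
Both $\norm{r}_\infty\le Cn^{\gamma/2}$ and $\log^\gamma(em)$ are $o(n^\gamma)$. Hence, for $n$ large, $J(\theta^\circ,a^\circ)=J_N(\theta^\circ,a^\circ)$ for some $N\in[n/K,Kn]$. For this $N$ we have $S_N(a^\circ)=N^\gamma\tau^\circ$. The middle term of $J_N$ vanishes because $b\tau^\circ\ge1\ge\norm{u}_\infty$, and the last term is $o(n^\gamma)$.
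\end{proof}

We complete the definition of the norm by setting
$$b=1/\tau_-,\qquad\lambda=KC_1\tau_+,$$
where $C_1$ is the constant of Lemma~\ref{lem:process} for these values of $K,\tau_-,\tau_+$.

\subsection{Proof of Theorem~\ref{thm:oracle}}

Existence was proved in Lemma~\ref{lem:exist}. That lemma and admissibility also give
\begin{align}\label{eq:crude}
\En\norm{f_n-f}_\infty^4\le Cn^4.
\end{align}
This proves the theorem for bounded $n$, so assume that $n$ is large. By the Cauchy--Schwarz inequality and \eqref{eq:crude}, an event of probability $Cn^{-6}$ contributes at most $C/n$ to the risk, and may be discarded.

Write $R=R_n(f)$, let $m$ attain the minimum in its definition, and put $u=u_m$. Then $\log m\le n^{1-\eta}$. Let $l_1=\lceil8\log_2n\rceil$. We work on the event that
\begin{itemize}
\item the conclusion of Lemma~\ref{lem:scale} holds;
\item the conclusion of Lemma~\ref{lem:process} holds for every power of two in $[n/K,Kn]$;
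\item no spike of level $l>l_1$ has two sample points in its support.
\end{itemize}
The last condition fails with probability at most $\sum_{l>l_1}n^2p_{\max}2^{-l}\le Cn^{-6}$. Let $N$ and $\tau^\circ$ be given by Lemma~\ref{lem:scale}. Choose a representation $f_n=g_\theta+s_a$ with
\begin{align}\label{eq:min}
J_N(\theta,a)\le J(\theta,a)\le N^\gamma\tau^\circ+\lambda N^{\gamma-1/2}\varphi_N(u)+2/n\le2N^\gamma\tau^\circ.
\end{align}

\emph{Step 1: separating wide and narrow spikes.} Split $s_a=s'+s''$ and $S_N(a)=S'+S''$ into the contributions of the levels $l\le l_1$ and $l>l_1$. Put
$$h=g_\theta+s',\qquad v=h-u,\qquad\hat r_i=Y_i-h(X_i)=s''(X_i),\qquad\hat\tau=\tau_N(\hat r).$$
The narrow spikes are negligible in $L_2$:
\begin{align}\label{eq:narrow}
\norm{f_n-h}_2\le\sum_{l>l_1}2^{-l/2}\norm{a_l}_1\le S''\max_{l>l_1}l2^{-l/2}\le C/n.
\end{align}
At each level $l>l_1$, distinct sample points meet distinct spikes. The triangle inequality therefore gives $N^\gamma\hat\tau\le S''$. For the wide spikes, $\norm{s'}_\infty\le S'$, and $\varphi_N(s')\le4l_1^{3/2}S'$ by \eqref{eq:phi}. Since $\gamma<1/2$, it follows that $\lambda N^{\gamma-1/2}\varphi_N(s')\le S'/2$.

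From \eqref{eq:min} we also get $\hat\tau\le2\tau^\circ$, $\norm{v}_\infty\le n$, and $bN^{-\gamma}S_N(a)\le2b\tau_+$. Hence
\begin{align*}
J_N(\theta,a)&\ge N^\gamma\hat\tau+\tfrac12S'+\big[\norm{g_\theta}_\infty-2b\tau_+\big]_++\lambda N^{\gamma-1/2}\varphi_N(h)\\
&\ge N^\gamma\hat\tau+\tfrac12[M-b']_++\lambda N^{\gamma-1/2}\varphi_N(h),
\end{align*}
where $M=2+\norm{v}_\infty$ and $b'=3+2b\tau_+$. Combining this with \eqref{eq:min} and \eqref{eq:D},
\begin{align}\label{eq:basic}
\hat\tau-\tau^\circ+\frac\lambda{\sqrt N}\big(D(v)-C_0\Lambda(v)\big)+\frac{[M-b']_+}{2N^\gamma}\le\frac2n.
\end{align}

\emph{Step 2: passing to the population loss.} Let $x=\hat\tau/\tau^\circ\in[0,2]$. By the definition of $\tau_N$ and by \eqref{eq:rho},
$$\frac nN\big(\widehat L_{\tau^\circ}(h)-\widehat L_{\tau^\circ}(u)\big)=\frac1N\sum_i\rho(\hat r_i/\tau^\circ)-1\le\max\{x,x^q\}-1\le\kappa(\hat\tau-\tau^\circ),$$
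where $\kappa=1/\tau^\circ$ if $x\le1$ and $\kappa=2^q/\tau^\circ$ otherwise. By Lemma~\ref{lem:process}, the left-hand side is at least
$$\frac nN\big(L_{\tau^\circ}(h)-L_{\tau^\circ}(u)\big)-KC_1\frac{D(v)}{\sqrt N}.$$
Multiply \eqref{eq:basic} by $\kappa$ and insert these bounds. Since $\kappa\lambda\ge KC_1$ and $D(v)\ge0$, the terms containing $D(v)$ can be dropped. Using $\Delta/N\le CR$ and $1/n\le CR$, we arrive at
\begin{align}\label{eq:pop}
L_{\tau^\circ}(h)-L_{\tau^\circ}(u)+cn^{-\gamma}[M-b']_+\le C\big(\sqrt R\norm{v}_2+RM\big).
\end{align}

\emph{Step 3: curvature.} For $\tau\in[\tau_-,\tau_+]$, consider
$$H(t)=\En\big[\rho((\xi-t)/\tau)-\rho(\xi/\tau)\,\big|\,X\big].$$
This function is convex, vanishes at $0$, and is even because the noise is symmetric. Also $H''\le\tau_-^{-2}$. By (A1), $\sigma_0\le|\xi|\le C$ with conditional probability at least $1/4$, so $H''(t)\ge c$ for $|t|\le\sigma_0/2$. Thus $c\min\{t^2,|t|\}\le H(t)\le Ct^2$.

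Put $d=\norm{h-f}_2$. Since $|h-f|\le M$ and $M\ge1$, (A2) gives
$$L_{\tau^\circ}(h)-L_{\tau^\circ}(f)\ge cd^2/M,\qquad L_{\tau^\circ}(u)-L_{\tau^\circ}(f)\le CR.$$
Insert these in \eqref{eq:pop}, use $\norm{v}_2\le d+\sqrt R$, and absorb the term $\sqrt R\,d$ by Young's inequality. The result is
$$\frac{d^2}M+n^{-\gamma}[M-b']_+\le CRM.$$
If $M\ge2b'$, this forces $n^{-\gamma}/2\le CR\le Cn^{-2\gamma}$, which is false for $n$ large. Hence $M<2b'$ and $d^2\le CR$. Together with \eqref{eq:narrow} and (A2), this proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:rates}}\label{sec:rates}

We first recall why an attainable rate bounds the entropy. Let $n^{-\nu}$ be attainable on $\F$ with constant $A$, and let $0<t\le1$. Suppose that $M$ elements of $\F$ lie in an $L_2(\mu)$ ball of radius $2t$ and are more than $t$ apart. With $n=\lceil(8A/t^2)^{1/\nu}\rceil$ observations, Markov's inequality shows that the element nearest to $T_n$ is the true one with probability at least $1/2$. The Kullback--Leibler divergences between the corresponding sample distributions are at most $8nt^2$. By Fano's inequality,
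$$\log M\le16nt^2+2\log2=O(t^{2-2/\nu}).$$
So the part of $\F$ in any ball of radius $2t$ is covered by $\exp(O(t^{2-2/\nu}))$ balls of radius $t$. Iterate this, starting from the unit ball. Since $\nu<1$, the resulting sum is geometric, and $\F$ has a $2^{-j}$-net of log-cardinality $O(2^{j(2/\nu-2)})$ for each $j\ge1$.

Continuous functions bounded by $1$ are dense in $\{g\in L_2(\mu):|g|\le1\}$. Each $\F_i$ thus has a $2^{1-j}$-net $\{u_{i,j,k}\}_k$ of the same size made of such functions. List all the $u_{i,j,k}$ in order of increasing $i+j+k$, so that $u_{i,j,k}$ has index $m\le(i+j+k)^3$. For $f\in\F_i$ and $n\ge2$, choosing $4^j$ of order $n^{\nu_i}$ gives
$$R_n(f)\le4^{1-j}+C_i'\,\frac{2^{j(2/\nu_i-2)}+\log n}n\le C_i''n^{-\nu_i}.$$
Apply Theorem~\ref{thm:oracle} with $\eta=\frac12\inf_i\nu_i$. Its condition $R_n(f)\le n^{-\eta}$ holds on $\F_i$ once $n$ exceeds a constant depending on $i$. Smaller $n$ are covered by \eqref{eq:crude}, which does not need this condition. \qed

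\subsection{Proof of Theorem~\ref{thm:binary}}

We assign a level $l(k)$ to each sample size $k$. A \emph{pattern} $\pi$ of size $|\pi|=k$ is a set of $k$ distinct indices $j$ of level $l(k)$, each with a sign $s_j$. A sample of size $k$ has pattern $\pi$ if each corresponding set $Q_{l(k),j}$ contains one sample point, and that point has label $s_j$.

Under the law $(\mu\otimes\mathrm{Unif}\{-1,1\})^k$, consider the conditional expectation of $T_k$ given the labels and the level-$l$ cells of the sample points. It is symmetric, and by martingale convergence it tends to $T_k$ in mean square as $l\to\infty$. Every sample law allowed in the theorem has density at most $(2p_{\max})^k$ with respect to this reference law. We can therefore choose levels with
$$kp_{\max}2^{-l(k)}\le e^{-16k},$$
numbers $\delta\ge\delta_1>\delta_2>\cdots>0$, and continuous functions $g_\pi$ with $g_{-\pi}=-g_\pi$ and $\norm{g_\pi}_\infty\le1-\delta_{|\pi|}$, such that under each allowed law
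\begin{align}\label{eq:approx}
P\big(\text{the sample has a pattern $\pi$ and }\norm{g_\pi-T_k}_2>e^{-k}/2\big)\le e^{-k}.
\end{align}
Set
$$F_\pi=g_\pi+\sum_{j\in\pi}(s_j-g_\pi)\psi_{l(|\pi|),j},\qquad w_k=1-\frac{\delta_k}{8k}.$$
Then $|F_\pi|\le1$, $F_{-\pi}=-F_\pi$, and $\norm{F_\pi-g_\pi}_2\le e^{-|\pi|}/2$. The weights $w_k$ increase strictly to $1$. Define
$$\norm{h}_\B=\inf\Big\{\sum_\pi w_{|\pi|}c_\pi+\norm{h_0}_\infty:\ h=\sum_\pi c_\pi F_\pi+h_0,\ c_\pi\ge0,\ h_0\in C(\X)\Big\}.$$
This is a norm, and $w_1\norm{h}_\infty\le\norm{h}_\B\le\norm{h}_\infty$.

Consider two properties of a sample of size $n$:
\begin{itemize}
\item[(a)] it has a pattern $\pi^*$;
\item[(b)] for each $k<n$, the supports of any $k$ spikes of level $l(k)$ miss at least $(n-k)/2$ sample points.
\end{itemize}
Property (a) fails with probability at most $(n+n^2)p_{\max}2^{-l(n)}\le e^{-n}$. If (b) fails at $k$, there are $k$ sample points, and $\lceil(n-k)/2\rceil$ others each of which shares a support with one of those $k$. Since $(n-k)/2\ge n/(4k)$, this has probability at most $4^n(e^{-16k})^{n/(4k)}\le e^{-2n}$. So (b) fails with probability at most $e^{-n}$.

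Assume (a) and (b), and let $\alpha(h)=\frac1n\sum_iY_ih(X_i)$. The function $F_{\pi^*}$ interpolates the data, and its norm is at most $w_n$. We claim that $w_n\alpha(F_\pi)<w_k$ for every pattern $\pi\ne\pi^*$, where $k=|\pi|$.
\begin{itemize}
\item If $k>n$, then $\alpha(F_\pi)\le1$ and $w_k\ge w_{n+1}>w_n$.
\item If $k=n$, then some $X_i$ lies outside the spikes of $\pi$ or receives the wrong sign, so $\alpha(F_\pi)<1$.
\item If $k<n$, then (b) gives $\alpha(F_\pi)\le1-\delta_k/(4k)<w_k$.
\end{itemize}
There are finitely many patterns of size at most $n$, so these inequalities hold with a common margin $\beta\in(0,1-w_n]$. Every interpolant $h$ has $\alpha(h)=1$. Hence each of its representations satisfies
$$\sum_\pi w_{|\pi|}c_\pi+\norm{h_0}_\infty\ge w_n+\beta\Big(\sum_{\pi\ne\pi^*}c_\pi+\norm{h_0}_\infty\Big).$$
If $\norm{h}_\B\le w_n$, it follows that $h$ is a uniform limit of multiples of $F_{\pi^*}$, and so $h=F_{\pi^*}$. Thus $F_{\pi^*}$ is the unique solution of \eqref{eq:mni}, and \eqref{eq:approx} completes the proof. \qed

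\section{Discussion}

Under Gaussian noise, no bounded class separates minimum norm interpolation from arbitrary estimators at the level of the rates $n^{-\nu}$, $0<\nu<1$. The known inconsistency results therefore reflect the particular norms involved. Theorem~\ref{thm:binary} also has a cautionary side, since it reproduces poor rules as faithfully as good ones. Knowing only that a training algorithm minimizes some norm says nothing about its risk.

Our results have limits. The norms are designed for the classes at hand, and we make no claim that they can be evaluated efficiently. Theorems~\ref{thm:rates} and~\ref{thm:oracle} assume symmetric noise, because the cost of the spikes induces the loss $\rho$ in place of the square loss. They also require the design to be comparable to a known measure. We do not know whether these two assumptions can be removed for arbitrary classes with a norm that does not depend on $n$. It would also be of interest to find natural norms, such as those induced by network architectures, that have the property in Lemma~\ref{lem:penalty}.

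\end{document}
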